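\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\title{Exact Synthesis of Stable and Simultaneously Stabilizing Periodic Controllers for Sampled-Data Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study digital controllers that must render a nominal sampled-data loop stable and strictly dissipative, for quadratic supply functions with nonpositive output weights, and that must also stabilize finitely many other plants. This includes $\mathcal{H}_\infty$ and passivity-based design with a stable controller. We give a necessary and sufficient condition for the existence of a linear periodic controller. After a small regularization of the nominal plant, the standard problem has to be solvable, and each additional plant, taken separately, has to pass an open-loop steering test. A controller with one state more than the nominal plant then suffices, whatever the number and the orders of the other plants. Nonlinear and time-varying controllers that tolerate small perturbations achieve nothing more. We show that the number that decides the steering test can be approximated at an explicit rate, and we bound it in the frequency domain. For regular discrete-time plants with rational data, the optimal performance level can be computed to any accuracy. An example shows that time-invariant controllers can be worse by an unbounded factor.
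\end{abstract}

\section{Introduction}

A digital controller acts on a continuous-time plant through a sampler and a hold device. Modelling such a sampled-data control system (SDCS) as a linear periodic jump-flow system accounts exactly for the intersample behaviour, and allows continuous-time and discrete-time specifications to be combined \cite{DD21}. Spin and Donkers \cite{SD23} used this model to obtain, from one linear matrix inequality (LMI), a controller that renders the loop stable and dissipative. They applied it to teleoperation and to the redesign of analogue controllers.

Such a certificate concerns one closed loop. It does not say what happens when a link is lost, a sensor fails, or the slave device of a teleoperator meets an active environment. Even the controller itself may be unstable. Adding these stability requirements leads to strong and simultaneous stabilization, which are notoriously difficult for linear time-invariant (LTI) controllers. A stable LTI stabilizer exists only under a parity condition \cite{YBL74}, and simultaneous stabilizability of three plants is rationally undecidable \cite{BG93}; see \cite{CL24} for a recent interpolation approach. With a performance requirement added, scalar sensitivity problems have been solved by interpolation \cite{GP86}. The published multivariable designs that we know of rest on sufficient conditions, see, e.g., \cite{ZO99,CL00,Pe09}.

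Periodic controllers are known to remove the obstructions to stabilization. Khargonekar, Poolla and Tannenbaum \cite{KPT85} showed that they achieve strong and simultaneous stabilization, although they do not improve optimal sensitivity. Near-optimal linear-quadratic costs can be retained as well \cite{SP98,MR01}. These results leave open which worst-case performance is compatible with the additional stability requirements. Dissipativity has to hold for every disturbance and at every time, so a controller cannot suspend it while attending to another plant.

In this paper, we answer this question for the plants and supply functions of \cite{SD23}. The main result, Theorem~\ref{thm:main}, reduces the problem to one open-loop steering problem for each additional plant. It shows that the requirements of different plants never conflict, that a periodic controller of order $n+1$ suffices for a nominal plant of order $n$, and that nonlinear controllers with a robustness margin do no better. Theorem~\ref{thm:rate} makes the steering test effective, Theorem~\ref{thm:level} computes the optimal level for regular discrete-time plants with rational data, and Theorem~\ref{thm:freq} gives frequency-domain bounds. The additional plants are only required to be stabilized, each as a fixed configuration. We do not bound their transients, and the period of the controller may be long.

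Several ingredients are borrowed. The lifting step is that of \cite{BP92,SD23}. Lemma~\ref{lem:gen} is a version of the classical parametrization of $\mathcal{H}_\infty$ controllers, obtained by the information-state method of \cite{BB95,JB95}. Using its free parameter to stabilize the controller is the starting point of \cite{ZO99,CL00}. Interpolation of one trajectory by a causal contraction is known from \cite{La69,PKT94}, and our one-state realization of it is a linear counterpart of the energy tanks used in teleoperation \cite{FSM11}. The new step is to use such tanks to annihilate the state one direction at a time, which turns the feedback problem into an open-loop one without loss.

\paragraph*{Nomenclature}
The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. For a symmetric matrix $X$ we write $X(x)=x^\top Xx$, and $\succ$, $\succeq$ denote the usual matrix orders. A matrix is Schur if its eigenvalues lie in the open unit disc. A superscript $+$ on a discrete-time signal denotes its next value. GES means globally exponentially stable, and \emph{from rest} means from zero initial state. The letter $\Gamma$ denotes positive constants that may change from line to line.

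\section{Generalized Plant Formulation}

Let $t_k=kh$ with $h>0$. As in \cite{SD23}, the nominal plant, including the hold device and the weighting filters, is
\begin{equation}\label{eq:sd}
\begin{aligned}
\dot x&=A_cx+B_cw_c, & z_c&=C_cx+D_cw_c, \qquad t\in(t_k,t_{k+1}],\\
x(t_k^+)&=A_dx(t_k)+B_dw_{d,k}+B_Ju_k, & z_{d,k}&=C_dx(t_k)+D_dw_{d,k}+D_Ju_k,\\
y_k&=C_yx(t_k)+D_yw_{d,k},
\end{aligned}
\end{equation}
with $x\in\R^n$. The flow and jump supply functions are
\begin{equation}\label{eq:supply}
s_i=w_i^\top Q_iw_i+2w_i^\top S_iz_i+z_i^\top R_iz_i,\qquad R_i\preceq0,\qquad i\in\{c,d\}.
\end{equation}
They cover passivity and bounds on the $\mathcal{H}_\infty$-norm. A \emph{periodic controller} is a system
\begin{equation}\label{eq:ctrl}
\xi^+=A^c_k\xi+B^c_ky,\qquad u=C^c_k\xi+D^c_ky,
\end{equation}
whose matrices are periodic in $k$. A \emph{causal controller} is an arbitrary sequence of maps $u_k=\K_k(y_0,\dots,y_k)$.

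\begin{definition}
The SDCS is \emph{strictly dissipative} if there is a $\delta>0$ such that all trajectories from rest satisfy, for all $T\geq0$,
\[
\int_0^T(s_c-\delta\|w_c\|^2)\,\mathrm{d}t+\sum_{t_k<T}(s_{d,k}-\delta\|w_{d,k}\|^2)\geq0 .
\]
\end{definition}

The same controller has to stabilize $J\geq1$ further jump-flow plants, which we call \emph{modes}. Only their behaviour at the sampling instants matters for stability, so we write them as
\begin{equation}\label{eq:mode}
x_j^+=A_jx_j+B_ju,\qquad y=C_jx_j,\qquad j=1,\dots,J .
\end{equation}
The mode without a state, for which $y=0$, expresses that the controller itself has to be GES.

No controller can act within a sampling interval. Strict dissipativity therefore requires the form $w_c\mapsto\int_0^hs_c\,\mathrm{d}t$, with $x(0^+)=0$, to be coercive on $\mathcal{L}_2[0,h]$. We assume this throughout; the hypotheses on $M_2$ and $F_{11}$ in \cite{SD23} serve the same purpose. Let $\|\cdot\|_*$ be the Hilbert norm defined by this form, and put $x_J=x(t_k^+)$. Completing the square shows that the supply over one interval equals $\|w_c-\mathcal{F}x_J\|_*^2-\|\hat Cx_J\|^2$ for a linear map $\mathcal{F}$ and a matrix $\hat C$. The last term has this sign because the supply is nonpositive for $w_c=0$. Split $w_c-\mathcal{F}x_J$ into a component $w^\perp$ that does not affect $x(t_{k+1})$ and an orthogonal component. The latter lies in a space of dimension at most $n$, and we denote its orthonormal coordinates by $\omega$. Then
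\begin{equation}\label{eq:lift}
x(t_{k+1})=\hat Ax_J+\hat B\omega,\qquad \int_{t_k}^{t_{k+1}}s_c\,\mathrm{d}t=\|\omega\|^2-\|\hat Cx_J\|^2+\|w^\perp\|_*^2 .
\end{equation}
With $x_k=x(t_k)$, $w=(w_d,\omega)$ and $s=s_d+\|\omega\|^2-\|\hat Cx_J\|^2$, we obtain a discrete-time plant
\begin{equation}\label{eq:dt}
x^+=Ax+B_ww+B_uu,\qquad y=Cx+Dw,
\end{equation}
and a quadratic form $s$ in $\chi=(x,w,u)$ that satisfies $s(x,0,u)\leq0$.

We say that a controller \emph{meets} a form $s$ if $\sum_{k<t}s(\chi_k)\geq0$ for all $t$ along all closed-loop trajectories from rest. It meets $s$ \emph{with a margin} if it meets $s-c\|\chi\|^2$ for some $c>0$. The pair formed by \eqref{eq:dt} and $s$ is \emph{regular} if $\left[\begin{smallmatrix}B_w\\D\end{smallmatrix}\right]$ has full row rank and $s(x,0,u)$ is negative definite in $(x,u)$.

We do not assume regularity of the given plant. Instead, we add perturbations $d=(d_x,d_y)$ to the two right-hand sides of \eqref{eq:dt} and set
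\begin{equation}\label{eq:reg}
s_\eps=s-\eps\|(x,w,u)\|^2+\eps^{-1}\|d\|^2,\qquad 0<\eps<1 .
\end{equation}
With $(w,d)$ as its disturbance, this plant is regular. A controller that meets $s_\eps$ meets $s_{\eps'}$ with a margin for every $\eps'<\eps$.

\begin{definition}
A causal controller is \emph{robustly dissipative} if it meets $s_\eps$ for some $\eps$. It \emph{stabilizes} mode $j$ if $x_j\to0$ and $u\to0$ whenever the loop starts from rest and perturbations $d_x,d_y\in\ell_2$ are added to the right-hand sides of \eqref{eq:mode}.
\end{definition}

For periodic controllers these notions impose nothing new. A periodic loop that is GES clearly tolerates $\ell_2$-perturbations, and dissipativity is covered by the next lemma.

\begin{lemma}\label{lem:lift}
A periodic controller that renders the SDCS GES and strictly dissipative is robustly dissipative. Every robustly dissipative controller renders the SDCS strictly dissipative.
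\end{lemma}

\begin{proof}
For the first claim, add $d$ to the SDCS at the sampling instants. On a horizon $[0,t_k]$, let $a$ be the energy of $(w_c,w_d)$ and $b$ that of $d$. By linearity, stability and Young's inequality, the total supply is at least $\delta a/2-\Gamma b$, and the energy of $(x_k,u_k,\omega_k)$ is at most $\Gamma(a+b)$. Every trajectory of the perturbed plant \eqref{eq:dt} is obtained, with the same supply, by taking $w^\perp=0$. Hence $s_\eps$ is met for small $\eps$.

For the second claim, take $d=0$. By \eqref{eq:lift}, the total supply up to $t_k$ is at least $\sum(\eps\|(x,w,u)\|^2+\|w^\perp\|_*^2)$, which dominates a multiple of $a$. If $T$ lies between two samples, set $w_c=0$ from $T$ to the next sample. This adds a nonpositive supply.
\end{proof}

\section{Dissipativity \& Simultaneous Stability of SDCSs}

In this section, we first express the dissipativity requirement as an energy budget on two auxiliary signals. We then show how one additional controller state can spend this budget to stabilize all modes. Finally, we show how to evaluate the resulting test.

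\subsection{Storage Functions and the Controller Generator}

The following lemma uses two extremal storage functions. The matrix $X$ is the least $X\succeq0$ for which
\begin{equation}\label{eq:X}
\text{for all $x,w$ there is a $u$ with}\quad X(x^+)-X(x)\leq s(x,w,u),
\end{equation}
and $\Pi$ is the greatest symmetric matrix for which
\begin{equation}\label{eq:Pi}
\Pi(x^+)-\Pi(x)\leq s(x,w,0)\quad\text{whenever $u=0$ and $y=0$.}
\end{equation}
They correspond to the two Riccati equations of $\mathcal{H}_\infty$ control. We include a proof because the converse part (iii) is needed for arbitrary causal controllers.

\begin{lemma}\label{lem:gen}
Let \eqref{eq:dt} and $s$ be regular, and suppose that some causal controller meets $s$ with a margin. Then $X$ and $\Pi$ exist and $\Pi\succ X\succ0$. They determine a system of order $n$, the \emph{generator},
\begin{equation}\label{eq:gen}
\hat x^+=A_0\hat x+L\begin{bmatrix}r\\v\end{bmatrix},\qquad
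\begin{bmatrix}r\\v\end{bmatrix}=\begin{bmatrix}W_1&0\\W_2&W_3\end{bmatrix}
\begin{bmatrix}y-C_0\hat x\\u-F_u\hat x\end{bmatrix},
\end{equation}
with $W_1$ and $W_3$ invertible, that has the following properties.
\begin{itemize}
\item[(i)] $A_0$ is Schur, and so is the state matrix of \eqref{eq:gen} when $(y,u)$ is regarded as its input.
\item[(ii)] The function $V=X(x)+(\Pi-X)(x-\hat x)$ satisfies $V^+-V\leq s-\|r\|^2+\|v\|^2$ for all $x,\hat x,w,u$.
\item[(iii)] For every causal controller $\K$ that meets $s$ with a margin, there are $k_0\geq1$ and $g<1$ such that the following holds. If $y$ vanishes before $k_0$, $u=\K(y)$ and $\hat x_0=0$, then $u$ vanishes before $k_0$ and $\sum_{k<t}\|v_k\|^2\leq g^2\sum_{k<t}\|r_k\|^2$ for all $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\K$ meet $\bar s=s-c\|\chi\|^2$. Since $\bar s(x,0,u)$ is negative definite, $\K$ answers $y=0$ with $u=0$. Every object defined below for $s$ is also defined for $\bar s$, and then carries a bar.

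\emph{Step 1: the two storage functions.} For $t\geq1$, let $\Pi^{(t)}(x)$ be the least value of $\sum_{k<t}s$ over the trajectories from rest with $y=0$, $u=0$ and $x_t=x$. Such trajectories exist by regularity, and they are closed-loop trajectories of $\K$. So $\Pi^{(t)}$ is a nonnegative quadratic form. It is nonincreasing in $t$, and its limit $\Pi$ satisfies \eqref{eq:Pi}. Summing \eqref{eq:Pi} shows that $\Pi$ is the greatest solution.

Next, put $X^{(0)}=0$ and
\begin{equation}\label{eq:ric}
X^{(N+1)}(x)=\sup_w\min_u\big[X^{(N)}(x^+)-s\big].
\end{equation}
From the state $x$, the disturbance can force the supply over the next $N$ steps down to $-X^{(N)}(x)$, whatever the controller does. It can first reach $x$ from rest with supply $\Pi^{(t)}(x)$. By induction, every $X^{(N)}$ is therefore a finite nonnegative quadratic form with $X^{(N)}\preceq\Pi^{(t)}$. The sequence is nondecreasing, and its limit $X$ satisfies \eqref{eq:X}. Induction on \eqref{eq:ric} shows that it is the least solution. Moreover, $X\succeq X^{(1)}\succ0$ and $X\preceq\bar X\preceq\bar\Pi$. Since $\|x_t\|\leq\Gamma\|\chi_{t-1}\|$, we also have $\bar\Pi\prec\Pi$. Thus $\Sigma=\Pi-X\succ0$.

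\emph{Step 2: two Schur matrices.} Inequality \eqref{eq:X} for $\bar X$ gives $\min_u[X(x^+)-s]\leq-c\|w\|^2$ at $x=0$. So we may pass to the limit in \eqref{eq:ric}, and the limit problem has a unique solution $(w,u)=(F_wx,F_ux)$. Expanding around it yields
\begin{equation}\label{eq:square}
s-X(x^+)+X(x)=\psi(w-F_wx,\,u-F_ux)
\end{equation}
for a quadratic form $\psi$, with $\psi(0,\cdot)$ negative definite. Put $A_0=A+B_wF_w+B_uF_u$ and $C_0=C+DF_w$.

Let $\chi^*$ be the trajectory from $x_0$ under these two feedbacks. Fix $w=w^*$ and regard $\sum_{k<N}s-X(x_N)$ as a function of the sequence $u$. It is concave. By \eqref{eq:square} it is stationary at $u^*$, where it equals $-X(x_0)$. Choosing $u$ from \eqref{eq:X} for $\bar X$ makes it at least $c\sum_{k<N}\|w_k^*\|^2-\bar X(x_0)$. Hence $w^*\in\ell_2$. Since $\sum_{k<N}s(\chi_k^*)\geq-X(x_0)$ and $s\leq\Gamma\|w\|^2-\Gamma^{-1}\|x\|^2$, also $x^*\in\ell_2$. So $A_0$ is Schur.

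For $y=0$ and $u=0$, inequality \eqref{eq:Pi} for $\bar\Pi$ gives
\begin{equation}\label{eq:coer}
\Pi(x)+s(x,w,0)\geq\bar\Pi(x^+)+(\Pi-\bar\Pi)(x)+c\|(x,w)\|^2 .
\end{equation}
So we may also pass to the limit in the dynamic programming recursion for $\Pi^{(t)}$. This shows that $\Pi(x^+)$ is the minimum of the left-hand side of \eqref{eq:coer} for given $x^+$, attained at a unique point, with $x=A_bx^+$ for some matrix $A_b$. At this point, \eqref{eq:coer} is a Lyapunov inequality for $A_b$ with matrix $\Pi-\bar\Pi$. So $A_b$ is Schur.

\emph{Step 3: the generator.} Given $(\hat x,y,u,x^+)$, let $\Theta$ be the minimum of
\begin{equation}\label{eq:theta}
\Sigma(x-\hat x)+\psi(w-F_wx,\,u-F_ux)=V(x,\hat x)+s-X(x^+)
\end{equation}
over all $(x,w)$ that satisfy \eqref{eq:dt}. By regularity and \eqref{eq:coer}, the minimum exists and is a quadratic form. It equals $\Sigma(x^+)$ when $\hat x$, $y$ and $u$ vanish. Completing the square in $x^+$ gives
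\[
\Theta=\Sigma(x^+-\hat x^+)+e,
\]
where $\hat x^+$ is linear and $e$ is quadratic in $(\hat x,y,u)$. Consequently,
\begin{equation}\label{eq:diss}
V^+-V+e\leq s,
\end{equation}
and for every $x^+$ there is an $(x,w)$ that gives equality.

Adding $(p,F_wp,F_up,p)$ to $(x,w,u,\hat x)$ leaves \eqref{eq:theta} unchanged. It adds $A_0p$ to $x^+$ and $C_0p$ to $y$. Therefore $e$ and $\hat x^+-A_0\hat x$ depend only on $(y',u')=(y-C_0\hat x,\,u-F_u\hat x)$. Taking $\hat x=x=0$ and $w=0$ in \eqref{eq:theta} shows that $e(0,u')\leq\psi(0,u')$, so $e(0,\cdot)$ is negative definite. For $y=0$ and $u=0$, the part of $\Theta$ that is bilinear in $x^+$ and $\hat x$ is $-2(A_bx^+)^\top\Sigma\hat x$. Hence $\Sigma\hat x^+=A_b^\top\Sigma\hat x$ in that case, which completes the proof of (i).

\emph{Step 4: the converse.} Choose $k_0\geq1$ with $\bar\Pi^{(k_0)}\preceq\Pi$. Take $y$ and $u$ as in (iii), and let $t>k_0$. Start from $x_t=\hat x_t$ and select, backwards in time, the pairs $(x_k,w_k)$ that give equality in \eqref{eq:diss}. As $\hat x_{k_0}=0$, this produces a plant trajectory with the given $y$ and $u$ and
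\[
\Pi(x_{k_0})+\sum_{k=k_0}^{t-1}s(\chi_k)-X(x_t)=\sum_{k=k_0}^{t-1}e_k .
\]
Precede it by a trajectory from rest that attains $\bar\Pi^{(k_0)}(x_{k_0})$. After time $t$, let the disturbance extract $\bar X^{(N)}(x_t)$, and let $N\to\infty$. Since $\K$ meets $\bar s$ and $\bar X\succeq X$, we obtain
\begin{equation}\label{eq:budget}
\sum_{k=k_0}^{t-1}e_k\geq c\sum_{k=k_0}^{t-1}\|\chi_k\|^2\geq\Gamma^{-1}\sum_{k=k_0}^{t-1}\|(y_k,u_k)\|^2 .
\end{equation}
The case $t=k_0+1$ shows that $\max_{u'}e(y',u')>0$ for all $y'\neq0$. So $e=\|r\|^2-\|v\|^2$ with $r$ and $v$ of the form \eqref{eq:gen}, and \eqref{eq:diss} is (ii). By (i), the energy of $r$ is at most $\Gamma$ times that of $(y,u)$. Thus \eqref{eq:budget} implies (iii).
\end{proof}

We call $\eps$ \emph{admissible} if some causal controller meets $s_\eps$ with a margin. In that case, the generator with $v=0$ is an LTI controller of order $n$ that meets $s_\eps$. Admissible values thus exist when the standard problem without modes is solvable, for instance when the synthesis LMI of \cite{SD23} is feasible.

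\subsection{Controller Synthesis}

Connecting the generator to mode $j$ gives a system with state $\zeta=(x_j,\hat x)$, input $v$ and output $r=W_1(C_jx_j-C_0\hat x)$. It has the form
\begin{equation}\label{eq:G}
\G:\qquad \zeta^+=\sA\zeta+\sB v,\qquad r=\sC\zeta .
\end{equation}
We denote it by $\G_j$, or by $\G_{j,\eps}$ if the generator belongs to $s_\eps$. The synthesis condition is stated in terms of the following open-loop quantity.

\begin{definition}\label{def:kappa}
A trajectory of \eqref{eq:G} has \emph{gain} $g$ if its \emph{credit}
\[
E_t=\sum_{k<t}\big(g^2\|r_k\|^2-\|v_k\|^2\big)
\]
is nonnegative for all $t$. The \emph{steering gain} $\kappa(\G)\in[0,\infty]$ is the infimum of all $g>0$ such that every initial state has a trajectory of gain $g$ that converges to zero.
\end{definition}

The input in this definition may depend arbitrarily on the initial state. The next lemma shows that a single linear output feedback with a scalar state $q$ does equally well, even for several systems at once. We refer to
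\begin{equation}\label{eq:tank}
\begin{bmatrix}q^+\\v\end{bmatrix}=T_k\begin{bmatrix}q\\gr\end{bmatrix},\qquad\|T_k\|\leq1,
\end{equation}
as a \emph{tank} of gain $g$. It satisfies $(q^+)^2-q^2\leq g^2\|r\|^2-\|v\|^2$.

\begin{lemma}\label{lem:tank}
(i) If $\G$ is minimal and $g>\kappa(\G)$, then every state can be steered to zero in finitely many steps with gain $g$.

(ii) If $g>\kappa(\G_j)$ for $j=1,\dots,J$, then there is a periodic tank of gain $g$, with $T_k=0$ at least once per period, that renders every $\G_j$ GES.

(iii) If $\G$ is stabilizable and detectable, then $\kappa(\G)$ equals the steering gain of its minimal part. Otherwise $\kappa(\G)=\infty$.
\end{lemma}

\begin{proof}
(i) Take a trajectory from $\zeta_0\neq0$ that converges to zero and has gain $g'<g$. Its output is not identically zero, for otherwise $v=0$, which contradicts observability. Its credit for the gain $g$ is at least $(g^2-g'^2)\sum_{k<t}\|r_k\|^2$, and so it eventually stays above a positive constant. Once the state is small enough, this credit pays for a deadbeat input.

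(ii) Suppose first that all $\G_j$ are minimal. Fix $j$ and a state $\zeta_0$, and take a trajectory from (i). The vectors
\[
a_k=(\sqrt{E_k},\,gr_k),\qquad b_k=(\sqrt{E_{k+1}},\,v_k)
\]
have equal norms. Put $T_k=b_ka_k^\top/\|a_k\|^2$, or $T_k=0$ if $a_k=0$. After the state has reached zero, append one step with $T_k=0$. We call this finite sequence a \emph{block}.

If a block starts with $q=0$, it ends with $q=0$, and it acts on the state of each system by a linear map. Starting from $\zeta_0$ and $q=0$, the loop with $\G_j$ reproduces the chosen trajectory, because $T_ka_k=b_k$. So the map $\Phi$ of this block for $\G_j$ satisfies $\Phi\zeta_0=0$.

Now let $\Psi$ be the map, for $\G_j$, of all blocks chosen so far, initially the identity. If $\Psi\neq0$, choose $\zeta_0\neq0$ in the range of $\Psi$ and append the corresponding block. Then $\operatorname{rank}\Phi\Psi<\operatorname{rank}\Psi$. After at most $\dim\zeta$ blocks, the map is zero. Treat $j=1,\dots,J$ in turn, and repeat the resulting sequence periodically. A product with a zero factor is zero, so later blocks do not undo the work of earlier ones. From any initial condition, $q$ vanishes after one period and $\zeta$ after two. Each loop is therefore GES.

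In general, a system with finite steering gain is stabilizable. It is also detectable: from an unobservable state, nonnegativity of the credit forces $v=0$ at every step, and the trajectory has to converge. Restricting to reachable initial states shows that the steering gain of the minimal part is not larger. Construct the tank for the minimal parts. In the Kalman decomposition each closed loop is block triangular, and the remaining diagonal blocks are Schur. So each loop is GES.

(iii) The preceding paragraph gives the second assertion and one inequality. For the other, a tank of gain $g$ for the minimal part renders the full system GES, and its trajectories from $q=0$ have gain $g$.
\end{proof}

We now show that no controller can avoid the steering problem.

\begin{lemma}\label{lem:nec}
Let \eqref{eq:dt} and $s$ be regular. If a causal controller meets $s$ with a margin and stabilizes mode $j$, then $\kappa(\G_j)<1$.
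\end{lemma}

\begin{proof}
Take $k_0$ and $g<1$ from Lemma~\ref{lem:gen}(iii), and start $\G_j$ at time $k_0$ in an arbitrary state. We generate its input with a second copy of \eqref{eq:gen}. The signals $\tilde x,\tilde y,\tilde u$ of this copy vanish before $k_0$, and $\tilde x_{k_0}=0$. Given $r_k$, put $\tilde y_k=C_0\tilde x_k+W_1^{-1}r_k$, let $\tilde u_k$ be the response of the controller to $\tilde y$, and apply the resulting $v_k$ of the copy to $\G_j$. By Lemma~\ref{lem:gen}(iii), this trajectory of $\G_j$ has gain $g$.

The two generators share the signals $r$ and $v$. Hence $\hat x_k-\tilde x_k=A_0^{k-k_0}\hat x_{k_0}$, and $y-\tilde y$ and $u-\tilde u$ decay exponentially. Extend $x_j$ by zero to the times before $k_0$. Then $(x_j,\tilde y,\tilde u)$ is a trajectory from rest of the loop with mode $j$, under the perturbations $d_y=\tilde y-y$ and $d_x=B_j(u-\tilde u)$, together with one impulse at time $k_0-1$ that sets $x_j$. These perturbations are in $\ell_2$, so $x_j\to0$ and $\tilde u\to0$. It follows that $y\to0$ and $u\to0$, and then $\hat x\to0$ by Lemma~\ref{lem:gen}(i). Thus $\kappa(\G_j)\leq g$.
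\end{proof}

\begin{theorem}\label{thm:main}
Consider the plant \eqref{eq:sd} of order $n$, supply functions \eqref{eq:supply} that satisfy the coercivity assumption of Section~2, and the modes \eqref{eq:mode}. The following statements are equivalent.
\begin{itemize}
\item[(a)] Some periodic controller renders the SDCS GES and strictly dissipative, and renders every mode GES.
\item[(b)] For each $j$ there is a causal controller, possibly nonlinear, time-varying and dependent on $j$, that is robustly dissipative and stabilizes mode $j$.
\item[(c)] There is an admissible $\eps$ such that $\kappa(\G_{j,\eps})<1$ for $j=1,\dots,J$.
\item[(d)] Statement (a) holds with a controller of order $n+1$, which consists of a generator \eqref{eq:gen} and a periodic tank \eqref{eq:tank}.
\end{itemize}
If (c) holds for some $\eps$, then it holds for all smaller positive values.
\end{theorem}

\begin{proof}
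Statement (d) implies (a), and (a) implies (b) by Lemma~\ref{lem:lift}. If (b) holds and $\eps$ is small, then each of the $J$ controllers meets $s_\eps$ with a margin. Lemma~\ref{lem:nec} gives (c).

Assume (c). Take the generator for $s_\eps$ and the tank of gain $g=1$ from Lemma~\ref{lem:tank}(ii). Given $y$, the generator determines $r$, the tank determines $v$, and the second row of \eqref{eq:gen} determines $u$. This is a controller \eqref{eq:ctrl} with state $(\hat x,q)$. Its loop with mode $j$ is the loop of the tank with $\G_{j,\eps}$, which is GES.

For the nominal plant, the positive definite function $S=V+q^2$ satisfies $S^+-S\leq s_\eps$ by Lemma~\ref{lem:gen}(ii). So the controller meets $s_\eps$, and the SDCS is strictly dissipative by Lemma~\ref{lem:lift}. Now let $w_c=0$, $w_d=0$ and $d=0$. Then $s\leq0$ by \eqref{eq:supply} and \eqref{eq:lift}, and therefore $(x,w,u)\in\ell_2$. Hence $y$, $\hat x$ and $r$ are in $\ell_2$ by Lemma~\ref{lem:gen}(i), and $q\to0$ because the tank is emptied once per period. A linear periodic system whose solutions all converge to zero is GES. This proves (d).

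The controller just constructed meets $s_{\eps'}$ with a margin for all $\eps'<\eps$. Lemma~\ref{lem:nec} gives the last assertion.
\end{proof}

\subsection{Computing the Steering Gain}

Definition~\ref{def:kappa} involves trajectories of unbounded length. Let $\kappa_N(\G)$ be the infimum of all $g$ such that every state can be steered to zero in $N$ steps with gain $g$. We show that the horizon can be truncated with a known error. The proof removes loops from a trajectory, in the spirit of the chain arguments of \cite{CK00}.

\begin{theorem}\label{thm:rate}
Let $\G$ be minimal of order $m\geq1$. There is a constant $\Gamma$, depending only on $\G$, such that
\[
\kappa(\G)^2\leq\kappa_N(\G)^2\leq\kappa(\G)^2+\Gamma N^{-1/m}\qquad\text{for all }N\geq2m .
\]
If the entries of $\sA,\sB,\sC$ are algebraic numbers, then $\kappa(\G)$ can be computed to any accuracy.
\end{theorem}

\begin{proof}
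The first inequality is clear. By controllability, there is a $c_0$ such that every $\zeta$ can be steered to zero in $m$ steps with input energy at most $c_0\|\zeta\|^2$. Preceding this by $m$ steps with $v=0$ and using observability shows that $\kappa_{2m}<\infty$. Fix $g$ with $\kappa<g\leq\kappa_{2m}+1$, fix $\eta\in(0,1]$, and put $\tilde g^2=(1+\eta)g^2+\eta$. Then
\begin{equation}\label{eq:surplus}
\tilde g^2\|r\|^2-\|v\|^2=(1+\eta)(g^2\|r\|^2-\|v\|^2)+\eta(\|r\|^2+\|v\|^2).
\end{equation}
All constants below are independent of $g$, $\eta$ and the initial state.

Take a trajectory of gain $g$ that reaches zero, and cut it into segments of $2m$ steps. Let $\zeta^i$ and $E^i$ be the state and the credit at the start of segment $i$. Let $i^*$ be the first index with $E^i\geq c_0\|\zeta^i\|^2$. For $i<i^*$ we have $\zeta^i\neq0$, and
\[
p_i=\big(\zeta^i/\|\zeta^i\|,\;E^i/\|\zeta^i\|^2\big)
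\]
lies in the product of the unit sphere and $[0,c_0]$. Since $\|v_k\|^2\leq E_k+g^2\|r_k\|^2$, all signals on segment $i$ are bounded by $\Gamma\|\zeta^i\|$.

We build a shorter trajectory of gain $\tilde g$. We say that it is \emph{at index $i$} if, for some $\lambda>0$, its state is $\lambda\zeta^i$ and its credit is at least $(1+\eta)\lambda^2E^i$. It starts at index $0$. From an index $i<i^*$, following segment $i$ scaled by $\lambda$ leads to index $i+1$. By \eqref{eq:surplus} and observability, the first $m$ steps of this segment earn an extra credit of at least $\Gamma^{-1}\eta\lambda^2\|\zeta^i\|^2$.

Suppose that $i+1\leq l<i^*$ and $\|p_l-p_{i+1}\|\leq\theta\leq1$. With $\mu=\|\zeta^{i+1}\|/\|\zeta^l\|$ we have
\[
\|\mu\zeta^l-\zeta^{i+1}\|\leq\Gamma\theta\|\zeta^i\|,\qquad \mu^2E^l\leq E^{i+1}+\Gamma\theta\|\zeta^i\|^2 .
\]
Correct the last $m$ inputs of the segment so that it ends at $\lambda\mu\zeta^l$. This changes the credit at each step by at most $\Gamma\theta\lambda^2\|\zeta^i\|^2$. If $\theta$ is a sufficiently small fixed multiple of $\eta$, the extra credit pays for both differences. We then pass from index $i$ directly to index $l$, with nonnegative credit throughout.

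Partition the range of the $p_i$ into at most $\Gamma\theta^{-m}$ cells of diameter at most $\theta$. Whenever $i+1<i^*$, pass to the last index $l<i^*$ for which $p_l$ lies in the cell of $p_{i+1}$. No cell is used twice. So index $i^*$ is reached after at most $\Gamma\eta^{-m}$ segments, and there the credit pays for a deadbeat input. Hence $\kappa_N^2\leq(1+\eta)g^2+\eta$ for $N\geq\Gamma\eta^{-m}$. Letting $g\downarrow\kappa$ proves the estimate, after enlarging $\Gamma$ to cover small $N$.

All constants are obtained from $\kappa_{2m}$, the norms of the system matrices, and the $m$-step controllability and observability matrices. The number $\kappa_N$ is defined by a first-order formula over the reals. For algebraic data, it can therefore be computed by quantifier elimination \cite{BPR06}.
\end{proof}

This also bounds the period. If the minimal parts of the $\G_j$ have orders $m_j\geq1$ and $g$ exceeds their values of $\kappa_N$, then the tank of Lemma~\ref{lem:tank} has period at most $(N+1)\sum_jm_j$.

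\section{Applications to Control Design}

In this section, we apply the results to design with stable controllers and to stabilization under a gain constraint. We then compare periodic and time-invariant controllers on an example.

\subsection{Application to Stable Controllers and Teleoperation}

For the mode without a state, $\G_j$ is the generator with $y=0$. Theorem~\ref{thm:main} then characterizes the $\mathcal{H}_\infty$ and passivity specifications that a stable periodic controller can achieve. In the teleoperation problem of \cite{SD23}, one can add a mode for each lost link and for each given active environment. By the equivalence of (a) and (b), these scenarios can be examined one at a time, and they do not increase the order of the controller.

For regular discrete-time plants, the best achievable level can be computed. Let $s_{[\gamma]}=s+\gamma\|w\|^2$. We call $\gamma$ \emph{feasible} if some periodic controller renders \eqref{eq:dt} and all modes GES and meets $s_{[\gamma]}$ with a margin. Let $\gamma^*$ be the infimum of the feasible values. For $s=-\|z\|^2$, this is the square of the optimal $\mathcal{H}_\infty$ level.

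\begin{theorem}\label{thm:level}
There is an algorithm with the following property. Its input consists of a regular pair \eqref{eq:dt}, $s$ and modes \eqref{eq:mode}, all with rational entries, and rational numbers $\gamma_1<\gamma_2$. It terminates with a true statement of the form $\gamma^*\geq\gamma_1$ or $\gamma^*\leq\gamma_2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gen} with half the margin and take $v=0$. This shows that a causal controller meets $s_{[\gamma_1]}$ with a margin if and only if an LTI controller of order $n$ does so with a positive definite quadratic storage function. The latter is decidable by quantifier elimination. If it fails, then $\gamma^*\geq\gamma_1$.

Otherwise, \eqref{eq:X} and \eqref{eq:Pi} define $X$ and $\Pi$ for $s_{[\gamma_1]}$ by first-order formulas. So the generator and the minimal parts of the $\G_j$ have computable algebraic entries. Put $\kappa=\max_j\kappa(\G_j)$. For any given $\delta\in(0,1]$, Lemma~\ref{lem:tank}(iii) and Theorem~\ref{thm:rate} allow us to certify either $\kappa>1$ or $\kappa<1+\delta$. In the first case, $\gamma^*\geq\gamma_1$ by Lemma~\ref{lem:nec}.

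In the second case, use a tank of gain $1+\delta$. It renders all modes GES, and $S=V+q^2$ satisfies $S^+-S\leq s_{[\gamma_1]}+3\delta\|r\|^2$. Lemma~\ref{lem:gen}(i) and regularity give computable constants $c_1,c_2,c_3$, independent of $\delta$, with
\[
\sum_{k<t}\|r_k\|^2\leq c_1\Big(S_0+\sum_{k<t}\|\chi_k\|^2\Big),\qquad
\|\chi\|^2\leq c_2\big(c_3\|w\|^2-s_{[\gamma_1]}\big).
\]
With $\theta=(3c_1+1)c_2\delta$, these inequalities combine to
\[
\sum_{k<t}\big((1-\theta)s_{[\gamma_1]}+\theta c_3\|w_k\|^2\big)\geq\delta\sum_{k<t}\|\chi_k\|^2-(1+3c_1)S_0 .
\]
If $\theta<1$, the controller thus meets $s_{[\gamma]}$ with a margin for $\gamma=\gamma_1+\theta c_3/(1-\theta)$. For $w=0$ we obtain $\chi\in\ell_2$, and GES follows as in Theorem~\ref{thm:main}. Choosing $\delta$ in advance so that $\theta<1$ and $\gamma\leq\gamma_2$ gives $\gamma^*\leq\gamma_2$.
\end{proof}

The matrices in \eqref{eq:lift} are generally transcendental and depend on the supply function. Theorem~\ref{thm:level} is therefore a statement about discrete-time data only, whereas Theorem~\ref{thm:main} has no such restriction.

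\subsection{Application to Stabilization with Least Gain}

The steering gain has a direct design interpretation. Suppose that a causal controller satisfies $\sum_{k<t}\|v_k\|^2\leq g^2\sum_{k<t}\|r_k\|^2$ for all $t$ and drives every initial state of $\G$ to zero. Then $g\geq\kappa(\G)$ by definition. Conversely, Lemma~\ref{lem:tank} gives a stable first-order periodic controller for every $g>\kappa(\G)$. So $\kappa(\G)$ is the infimal $\ell_2$-gain of a stabilizing controller, and the infimal gain for a finite family of plants is the largest of the individual values.

The next result bounds this number in terms of $G(z)=\sC(zI-\sA)^{-1}\sB$. The lower bound is the small-gain argument of dominance theory \cite{FS19}. At a pole, we read $1/\|G\|$ as zero.

\begin{theorem}\label{thm:freq}
Let $\G$ be minimal, and let $\sA$ have spectral radius $\rho_0>1$. Then
\begin{equation}\label{eq:lower}
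\kappa(\G)\geq\sup_{1\leq\rho<\rho_0}\ \min_{|z|=\rho}\frac{1}{\|G(z)\|}.
\end{equation}
If $\rho_0$ is a simple eigenvalue of $\sA$ and all other eigenvalues have smaller modulus, then also
\begin{equation}\label{eq:upper}
\kappa(\G)\leq\sup_{1\leq\rho<\rho_0}\frac{1}{\|G(\rho)\|}.
\end{equation}
In particular, both are equalities if the supremum in \eqref{eq:upper} is attained at a point $\rho$ for which $\|G(z)\|\leq\|G(\rho)\|$ on $|z|=\rho$.
\end{theorem}

\begin{proof}
Let $1\leq\rho<\rho_0$, and suppose that $G$ has no pole on $|z|=\rho$ and that $g\|G(z)\|<1$ there. The Kalman--Yakubovich--Popov lemma \cite{Ra96}, applied to $G(\rho z)$, gives a symmetric $P$ with
\[
\rho^{-2}P(\zeta^+)-P(\zeta)<\|v\|^2-g^2\|r\|^2\qquad\text{for all }(\zeta,v)\neq0 .
\]
Inserting $v=0$ and an eigenvector of an eigenvalue of modulus $\rho_0$ shows that $P(\zeta_0)<0$ for some real $\zeta_0$. Along a trajectory of gain $g$, summation by parts gives $\sum_{k<t}\rho^{-2k}(g^2\|r_k\|^2-\|v_k\|^2)\geq0$. Hence $P(\zeta_t)\leq\rho^{2t}P(\zeta_0)$, and the trajectory does not converge to zero. This proves \eqref{eq:lower}.

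Now let $g$ exceed the right-hand side of \eqref{eq:upper}. Call a state \emph{good} if it can be steered to zero with gain $g$; nonzero multiples of good states are good. For $\rho\in[1,\rho_0]$, consider the real solutions $(\zeta,v)$ of $\sA\zeta+\sB v=\rho\zeta$. By controllability, they form a space of constant dimension that depends continuously on $\rho$. The form $g^2\|\sC\zeta\|^2-\|v\|^2$ takes a positive value on each of these spaces: use an eigenvector if $\rho$ is an eigenvalue, and a singular vector of $G(\rho)$ otherwise. The lines on which a quadratic form is positive constitute an open connected subset of projective space. Hence the set $\mathcal{M}$ of all pairs of a number $\rho$ and such a line is connected.

For a point of $\mathcal{M}$, the trajectory $(\rho^k\zeta,\rho^kv)$ earns positive credit at every step. By controllability and continuity, $\zeta$ has a neighbourhood $\mathcal{U}$ such that every point of $\mathcal{U}$ can be steered to every point of $\rho^m\mathcal{U}$ in $m=\dim\zeta$ steps, again with positive credit at every step. So the property that $\zeta$ is good is locally constant on $\mathcal{M}$. It holds at $\rho=1$, where the state can be kept constant until the credit pays for a deadbeat input. It therefore holds on all of $\mathcal{M}$, and a whole neighbourhood of the dominant eigenvector consists of good states.

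Finally, start from any nonzero state. Applying $v=0$ for $m$ steps earns positive credit. A small input then makes the component along the dominant eigenvector nonzero. With $v=0$ afterwards, the direction of the state converges to that eigenvector, up to sign. So every state is good, which proves \eqref{eq:upper}.
\end{proof}

\subsection{Comparison with Time-Invariant Controllers}

The bound \eqref{eq:upper} only asks for enough gain between the outermost pole and the unit circle. It does not depend on how well the other unstable poles can be controlled. To see the effect, consider
\[
\sA=\begin{bmatrix}3&0\\0&2\end{bmatrix},\qquad
\sB=\begin{bmatrix}1&0\\0&\beta\end{bmatrix},\qquad \sC=I,\qquad 0<\beta\leq\tfrac12 .
\]
We have $\|G(\rho)\|\geq1/(3-\rho)\geq\frac12$ for $1\leq\rho<3$, and the maximum of $\|G\|$ on the unit circle is $\frac12$. By Theorem~\ref{thm:freq}, $\kappa(\G)=2$ for every $\beta$. A first-order periodic controller thus stabilizes this plant with any gain above $2$, and no causal controller does so with a gain below $2$.

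In contrast, the least gain of a stabilizing LTI controller tends to infinity as $\beta\to0$. Otherwise, there would be stabilizing controllers $K_\beta$ that are uniformly bounded on $|z|>1$ along a sequence $\beta\to0$. By Montel's theorem, a subsequence converges locally uniformly to a bounded analytic function $K$. The functions $\det(zI-\sA-\sB K_\beta(z))$ have no zeros in $|z|>1$, and they converge to $(z-3-K_{11}(z))(z-2)$. This limit is not identically zero but vanishes at $z=2$, which contradicts Hurwitz's theorem.

The periodic controller lets the faster state grow until it dominates, and uses the credit earned in this way to remove the weakly actuated one. This also indicates the price of the construction: the transients in the additional modes can be large.

\section{Conclusion}

In this paper, we have given a necessary and sufficient condition for a periodic digital controller to render a sampled-data loop stable and strictly dissipative, for quadratic supply functions with nonpositive output weights, while stabilizing finitely many other plants. Stability of the controller is a special case. The condition consists of solvability of the standard problem and one open-loop steering test per additional plant. One extra controller state suffices, and robustly dissipative nonlinear controllers offer no advantage. The steering gain can be approximated at an explicit rate, which makes the optimal level computable for regular discrete-time plants with rational data. We have obtained a closed formula for the steering gain only under the conditions of Theorem~\ref{thm:freq}, and our bound on the horizon is exponential in the order of the system. Efficient algorithms, short periods and bounds on the transients remain open.

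\end{document}
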